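# Mixing Past Predictions Locally

Claude

*Autonomous unpublished manuscript*

**Abstract**

Korotin, V'yugin and Burnaev aggregate a growing set of long-term forecasts with confidence values. For an $\eta$-mixable loss and delay $d$, their regret to the $i$th forecast is at most $(d/\eta)\ln(i(i+1))$. We replace both the delay and the logarithm by local quantities, in the same protocol and with no advance knowledge of the confidences. The delay becomes the peak number of pending predictions that use forecast $i$. Inside the logarithm, every other forecast is discounted exponentially in its distance from $i$, where two forecasts are adjacent if they have been used together. The earlier theorem is a special case. If balls of radius $r$ contain at most $kr^D$ forecasts, a single algorithm has regret $O((d/\eta)(\ln k+D\ln D))$, uniformly in $i$ and in time. For the logarithmic and square losses this is minimax optimal whenever $k\ge\max\{2,D\ln D\}$.

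**Keywords:** Long-term online forecasting, Mixable loss function, Confidence values, Specialist experts, Delayed feedback, Local regret bounds

## 1. Introduction

In this paper we construct a rule for aggregating past forecasts whose regret to a forecast depends on how that forecast is used, rather than on how many forecasts came before it.

The setting is that of Korotin et al. (2020). A basic algorithm issues one long-term forecast per step. At step $t$, each forecast $i\le t$ receives a confidence $p_{i,t}\in[0,1]$. The learner combines the forecasts, and its loss is known $d$ steps later. Their main result, Theorem 3, bounds the confidence-weighted regret for an $\eta$-mixable loss:

$$R_{i,T}\le\frac d\eta\ln(i(i+1)).\tag{1}$$

This bound grows with $i$ even if every forecast is only ever compared with two others.

The logarithm comes from the analysis of specialist experts (Freund et al. 1997; Chernov and Vovk 2009), which charges $\ln(1/\pi_i)$ for a prior $\pi$ on the whole pool. A term of this kind also appears in the bounds for real-valued confidences of Blum and Mansour (2007), Gaillard et al. (2014) and Luo and Schapire (2015). For a growing pool without delay, Mourtada and Maillard (2017) allow unnormalized priors and obtain $\eta^{-1}\ln\sum_{j\le T}\pi_j/\pi_i$. For every prior, this is at least $\eta^{-1}\ln T$ for some $i$. Fixed Share with a constant rate avoids such growth when experts have short lifetimes (Herbster and Warmuth 1998; Cesa-Bianchi et al. 2012; Adamskiy et al. 2016), but it charges a fee at every step of an expert's life. The factor $d$ in (1) comes from the method of Weinberger and Ordentlich (2002).

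Join two forecasts by an edge if both have had positive confidence at the same step. This graph is revealed online, and it may depend on the outcomes and on the learner's predictions. For any $\theta\in(0,1)$ and any positive numbers $\pi_j$, our algorithm guarantees

$$R_{i,T}\le C_\theta\,\frac d\eta\,\ln\sum_j\frac{\pi_j}{\pi_i}\,\theta^{\operatorname{dist}(i,j)},\tag{2}$$

where $C_\theta$ depends only on $\theta$ and tends to $1$ as $\theta\to1$. With $\pi_j\equiv1$, the right side stays bounded on infinite graphs of uniformly subexponential growth.

The full result, Theorem 5, is stronger in two ways. Small confidences weaken the edges, so the regret can stay bounded even when all confidences are positive. Also, $d$ is replaced by a number $d_i\le d$ determined by the use of forecast $i$ alone.

We also prove lower bounds. The coefficient $C_\theta$ is optimal up to a factor $4(1+\ln(1/\theta))$, and asymptotically optimal as $\theta\to1$. For graphs of polynomial growth we find the minimax regret up to absolute constants. All of the gain comes from the confidences: when every forecast is always fully trusted, we claim nothing beyond the known bounds.

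Exponential weights can be viewed as the fortunes of bettors (see Beygelzimer et al. 2012). We give each expert its own currency and let experts value distant currencies less. Portfolios are valued by a function with constant elasticity of substitution (Arrow et al. 1961). A new edge can only increase this value, and after an exchange, neighbouring experts hold portfolios similar enough to bet against each other.

Weights that decay exponentially with distance are familiar from graph decompositions (Miller et al. 2013). Our treatment of delay applies the reduction of Joulani et al. (2013) to each expert separately; see van der Hoeven and Cesa-Bianchi (2021) for expert-dependent delays with linear losses.

Section 2 fixes the protocol. Section 3 analyses one step of learning with vector weights. Section 4 gives the algorithm and the main theorem, Section 5 applies it, and Section 6 proves the lower bounds.

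## 2. Preliminaries

### 2.1. Long-term forecasts with confidences

Let $\lambda:\Gamma\times\Omega\to[0,\infty)$ be a loss function and $d$ a positive integer. The forecast issued at step $i$ is a function $f_i$ from future times to $\Gamma$. We also call it expert $i$.

**Protocol 1**

FOR $t=1,2,\dots$

1. The outcome $y_t\in\Omega$ is revealed. If $t>d$, so is a probability distribution $u_{t-d}$ on $\{t-d+1,\dots,t\}$.
2. The learner is given $f_t$ and confidences $p_{i,t}\in[0,1]$, with $p_{i,t}=0$ for $i>t$.
3. The learner announces $\gamma_t(s)\in\Gamma$ for $s>t$.

ENDFOR

The experts in $A_t=\{i:p_{i,t}>0\}$ are *active* at step $t$. The excess integral loss and the regret are

$$\delta_{i,t}=\sum_su_t(s)\bigl(\lambda(\gamma_t(s),y_s)-\lambda(f_i(s),y_s)\bigr),\qquad R_{i,T}=\sum_{t=i}^{T-d}p_{i,t}\delta_{i,t}.$$

This is the regret in (1), with each term indexed by the step at which the prediction was made.

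The *overlap graph* at time $T$ joins distinct experts $i,j$ if $i,j\in A_t$ for some $t\le T$. We write $\operatorname{dist}$ for distance in this graph and omit terms at infinite distance from all sums.

### 2.2. Aggregating algorithm

We assume throughout that $\lambda$ is $\eta$-mixable (Vovk 1998). Thus, for finitely many forecasts $\mathbf b=(b_i)$ and a probability vector $\mathbf w$, there is a forecast $\gamma=\operatorname{Subst}(\mathbf b,\mathbf w)$ with

$$\sum_iw_ie^{\eta(\lambda(\gamma,y)-\lambda(b_i,y))}\le1\quad\text{for all }y\in\Omega.$$

Two examples are the logarithmic loss, with $\Gamma=(0,1)$, $\Omega=\{0,1\}$ and $\eta=1$, and the square loss, with $\Gamma=\Omega=[0,1]$ and $\eta=2$. We need the following form of integral mixability (Korotin et al. 2020, Theorem 2).

**Proposition 1** *Let $w_i>0$ for $i\in A_t$, and let $\mathbf w^*$ be the normalization of these weights. If $\gamma_t(s)=\operatorname{Subst}((f_i(s))_{i\in A_t},\mathbf w^*)$ for all $s>t$, then $\sum_{i\in A_t}w_i(e^{\eta\delta_{i,t}}-1)\le0$.*

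**Proof** Average the mixability inequality over $s$ with weights $u_t(s)$, and apply Jensen's inequality to each exponential. ■

### 2.3. Scalar weights are not local

For $d=1$, the aggregating algorithm (AA) gives an active expert a weight proportional to $p_{i,t}W_i$, where $W_i=\pi_ie^{\eta R_{i,t}}$. No choice of prior makes its regret local.

**Proposition 2** *Consider AA with the logarithmic loss, $d=1$ and any positive prior. For every $N$ there is a run in which the edges of the overlap graph form the path $1,2,\dots,N$ and some expert has regret at least $\ln N-1$.*

**Proof** Suppose that only $i$ and $j$ are active, both with confidence $1$, and that they give probabilities $1-\beta$ and $\beta$ to the outcome that occurs. Then $W_i$ becomes

$$\frac{(1-\beta)W_i(W_i+W_j)}{(1-\beta)W_i+\beta W_j},$$

which tends to $W_i+W_j$ as $\beta\to0$. After step $N$, use such steps to move the weight along the path, from both ends, to an expert $i\le N$ of least prior. As $\beta\to0$, its regret tends to $\ln\sum_{j\le N}\pi_j/\pi_i\ge\ln N$. ■

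## 3. Learning with vector weights

Proposition 2 works because weight keeps its value however far it travels. We therefore record where weight came from. Weight that originated with expert $j$ is called *currency $j$*.

Fix parameters $\mu,\rho\in(0,1]$. This section treats one step, with a finite nonempty set $A$ of experts, confidences $p_i\in(0,1]$ and a finite set $J$ of currencies. Expert $i$ holds a nonzero vector $x_i=(x_{ij})_{j\in J}\ge0$, and the totals $m_j=\sum_ix_{ij}$ are positive. The *value* of the holding is

$$U_i(x_i)=\sum_{j\in J}c_{ij}^{1-\rho}x_{ij}^{\rho}.$$

We assume that for some positive numbers $\bar c_j$ the coefficients satisfy

$$\mu\sqrt{p_i}\;\bar c_j\le c_{ij}\le\bar c_j/\sqrt{p_i}\qquad(i\in A,\ j\in J).\tag{3}$$

First the experts exchange currencies. For a probability vector $a$ on $A$, define

$$g_j=\frac{m_j}{\sum_ia_ic_{ij}},\qquad z_{ij}=a_ic_{ij}g_j,\qquad H_i=\sum_jc_{ij}g_j^\rho,\qquad F_i(a)=\Bigl(\frac{U_i(x_i)}{H_i}\Bigr)^{1/\rho}.\tag{4}$$

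Then $\sum_iz_{ij}=m_j$ and $U_i(z_i)=a_i^\rho H_i$.

**Lemma 3** *There is a strictly positive probability vector $a$ proportional to $F(a)$. For this vector, $U_i(z_i)\ge U_i(x_i)$ for all $i\in A$.*

**Proof** All $c_{ij}$ are positive, so $F$ is continuous and strictly positive on the closed simplex. By Brouwer's theorem, the map $a\mapsto F(a)/\sum_iF_i(a)$ has a fixed point, and this point is strictly positive. There the ratio $U_i(z_i)/U_i(x_i)=(a_i/F_i(a))^\rho$ does not depend on $i$. By Hölder's inequality,

$$\sum_ia_i^{1-\rho}U_i(x_i)=\sum_j\sum_i(a_ic_{ij})^{1-\rho}x_{ij}^\rho\le\sum_j\Bigl(\sum_ia_ic_{ij}\Bigr)^{1-\rho}m_j^\rho=\sum_ia_iH_i=\sum_ia_i^{1-\rho}U_i(z_i).$$

Hence the common ratio is at least $1$. ■

Next, expert $i$ stakes a fraction $\alpha_{ij}$ of its holding of currency $j$. Put

$$\bar H=\sum_j\bar c_jg_j^\rho,\qquad w_i=\frac{\mu p_ia_iH_i}{\bar H},\qquad\alpha_{ij}=\frac{w_i\bar c_j}{a_ic_{ij}}.\tag{5}$$

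If its stakes are multiplied by $X_i>0$, its holding becomes

$$x'_{ij}=z_{ij}(1-\alpha_{ij}+\alpha_{ij}X_i).\tag{6}$$

**Lemma 4** *Let $a$ be strictly positive, and suppose that $\sum_iw_i(X_i-1)\le0$. Then all $x'_{ij}$ are positive, $\sum_ix'_{ij}\le m_j$ for every $j$, and*

$$U_i(x'_i)\ge X_i^{\mu\rho p_i}\,U_i(z_i)\quad\text{for every }i.$$

**Proof** The right inequality in (3) gives $H_i/\bar H\le1/\sqrt{p_i}$, and the left one gives $\bar c_j/c_{ij}\le1/(\mu\sqrt{p_i})$. Therefore

$$0<\alpha_{ij}=\mu p_i\,\frac{H_i}{\bar H}\,\frac{\bar c_j}{c_{ij}}\le1,$$

and so $x'_{ij}>0$. Since $z_{ij}\alpha_{ij}=w_i\bar c_jg_j$, we have

$$\sum_ix'_{ij}=m_j+\bar c_jg_j\sum_iw_i(X_i-1)\le m_j.$$

For fixed $i$, the numbers $P_j=c_{ij}g_j^\rho/H_i$ form a probability vector, and

$$\sum_jP_j\alpha_{ij}=\frac{w_i\bar H}{a_iH_i}=\mu p_i.$$

Two applications of the weighted inequality of arithmetic and geometric means give

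$$\frac{U_i(x'_i)}{U_i(z_i)}=\sum_jP_j(1-\alpha_{ij}+\alpha_{ij}X_i)^\rho\ge\sum_jP_jX_i^{\rho\alpha_{ij}}\ge X_i^{\mu\rho p_i}.\qquad■$$

## 4. Mixing long-term forecasts locally

### 4.1. Affinities and loads

We need coefficients that satisfy (3) at every step and never decrease. Start from $K_{ii,0}=1$ and $K_{ij,0}=0$ for $i\ne j$, and put

$$\bar K_{j,t}=\max_l\sqrt{p_{l,t}}\,K_{lj,t-1},\qquad K_{ij,t}=\max\bigl\{K_{ij,t-1},\ \mu\sqrt{p_{i,t}}\,\bar K_{j,t}\bigr\}.\tag{7}$$

We call $K_{ij,t}\in[0,1]$ the *affinity* of $i$ to $j$. Unrolling (7) gives $K_{ii,T}=1$ and, for $i\ne j$,

$$K_{ij,T}=\max\prod_{h=1}^n\mu\sqrt{p_{l_{h-1},t_h}\,p_{l_h,t_h}}\,.\tag{8}$$

The maximum is over all chains $j=l_0,l_1,\dots,l_n=i$ and all times $t_1<\dots<t_n\le T$.

For $i\in A_t$, both terms of the second maximum in (7) are at most $\bar K_{j,t}/\sqrt{p_{i,t}}$. Hence

$$\mu\sqrt{p_{i,t}}\,\bar K_{j,t}\le K_{ij,t}\le\bar K_{j,t}/\sqrt{p_{i,t}}.\tag{9}$$

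A holding cannot be staked again while its bet is pending, so an expert keeps several *accounts*. The number it needs by time $T$ is its *load*

$$d_i=\max_{t\le T}\bigl|\{s:\ t-d<s\le t,\ i\in A_s\}\bigr|\le d.$$

### 4.2. Algorithm for local mixing

**Algorithm 1**

Choose $\mu,\rho\in(0,1]$ and positive numbers $\pi_1,\pi_2,\dots$, which need not be summable. Initially there are no accounts.

FOR $t=1,2,\dots$

*Settle the bets of step $t-d$*

1. If $t>d$, update the accounts locked at step $t-d$ by (6), using the fractions stored at that step and $X_i=e^{\eta\delta_{i,t-d}}$. Unlock these accounts.

*Form the new long-term forecast*

2. Read $f_t$ and the confidences, and update the affinities by (7). If $A_t$ is empty, output any forecast and skip items 3–5.
3. For each $i\in A_t$, select an unlocked account of $i$. If there is none, open one that holds $\pi_i$ units of currency $i$ and nothing else.
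4. Let $x_i$ be the content of the selected account of $i$, and let $J$ be the set of currencies present in these accounts. Set $c_{ij}=\pi_jK_{ij,t}$, $\bar c_j=\pi_j\bar K_{j,t}$ and $p_i=p_{i,t}$. Replace $x_i$ by the vector $z_i$ of Lemma 3. Compute $w_i$ and $\alpha_{ij}$ by (5), and lock the accounts.
5. Output $\gamma_t(s)=\operatorname{Subst}((f_i(s))_{i\in A_t},\mathbf w^*)$ for $s>t$, where $\mathbf w^*$ is the normalization of $(w_i)$.

ENDFOR

An expert that has never been active has zero regret. For the others we have the following bound.

**Theorem 5** *In every run of Protocol 1, for every $T$ and every expert $i$ that has been active by time $T$, Algorithm 1 satisfies*

$$R_{i,T}\le\frac{d_i}{\mu\rho\eta}\ln\sum_j\frac{\pi_j}{\pi_i}\Bigl(\frac{d_j}{d_i}\Bigr)^{\rho}K_{ij,T}^{1-\rho}\le\frac{d}{\mu\rho\eta}\ln\sum_j\frac{\pi_j}{\pi_i}K_{ij,T}^{1-\rho}.\tag{10}$$

*Both sums are over the finitely many $j$ with $K_{ij,T}>0$.*

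**Proof** For an account of expert $i$ with content $x$, put

$$U_{i,t}(x)=\sum_{j:\,x_j>0}(\pi_jK_{ij,t})^{1-\rho}x_j^\rho.$$

For fixed $x$, this does not decrease with $t$. The *regret $r$ of the account* is the sum of $p_{i,s}\delta_{i,s}$ over the settled steps $s$ at which it was selected. We show that three properties hold throughout the run, with the current affinities.

(a) Each account of expert $i$ is nonzero and contains only currencies $j$ with $K_{ij,t}>0$.

(b) The total amount of currency $j$, in locked and unlocked accounts together, is at most $\pi_j$ times the number of accounts of expert $j$.

(c) Each account of expert $i$ satisfies $U_{i,t}(x)\ge\pi_ie^{\mu\rho\eta r}$.

Increasing the affinities preserves all three properties. So does opening an account, since its value is $\pi_i$ and its regret is $0$.

Consider item 4. If $j\in J$, then (a) gives $K_{lj,t}>0$ for some active $l$, so $\bar K_{j,t}>0$ by (9). Thus (9) yields (3) with positive coefficients. In particular, (a) survives the exchange. The exchange keeps the totals fixed and, by Lemma 3, lowers no value. So (b) and (c) survive as well.

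Now consider the settlement of a step $s$. The accounts involved have not changed since they were locked. By Proposition 1, Lemma 4 applies, and it shows that (a) and (b) are preserved. When an account was locked, it satisfied $U_{i,s}(z_i)\ge\pi_ie^{\mu\rho\eta r}$. Lemma 4 therefore gives

$$U_{i,s}(x'_i)\ge\pi_ie^{\mu\rho\eta(r+p_{i,s}\delta_{i,s})}.$$

The affinities have not decreased since step $s$, so (c) is preserved.

At the end of step $T$, each expert $j$ has exactly $d_j$ accounts. Let $x^1,\dots,x^{d_i}$ be the contents of the accounts of $i$. Their regrets add up to $R_{i,T}$. By convexity of the exponential and (c),

$$\pi_ie^{\mu\rho\eta R_{i,T}/d_i}\le\frac1{d_i}\sum_{n=1}^{d_i}U_{i,T}(x^n).$$

By concavity of $x\mapsto x^\rho$, (a) and (b), the right side is at most

$$\sum_{j:\,K_{ij,T}>0}(\pi_jK_{ij,T})^{1-\rho}\Bigl(\frac{\pi_jd_j}{d_i}\Bigr)^\rho.$$

This proves the first inequality in (10).

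For the second, let $S=\sum_{j\ne i}(\pi_j/\pi_i)K_{ij,T}^{1-\rho}$. The term $j=i$ equals $1$ in both sums, and $(d_j/d_i)^\rho\le d/d_i$. By Bernoulli's inequality, the first sum is at most $1+Sd/d_i\le(1+S)^{d/d_i}$. ■

Taking $\mu=\rho=1$ and $\pi_j=1/(j(j+1))$ in (10) gives (1).

The proof uses the losses only through Proposition 1. It therefore also covers the regression setting of Korotin et al. (2020), where forecasts are functions of signals. For variable, unknown delays the first inequality in (10) holds with the same proof. In that case $R_{i,T}$ counts the settled predictions, and $d_i$ is the peak number of pending predictions at which $i$ was active.

**Computation.** The vector in Lemma 3 can be found by iterating $F$, as in matrix scaling (Franklin and Lorenz 1989). By Birkhoff (1957), a positive matrix whose cross-ratios are at most $q^{-2}$ contracts Hilbert's projective metric by the factor $(1-q)/(1+q)$. By (3), this applies to $(c_{ij})$ with $q=\mu\min_{i\in A}p_i$. The map $F$ is composed of this matrix, its transpose, diagonal scalings and the powers $-\rho$ and $-1/\rho$. So it contracts by $((1-q)/(1+q))^2$. One iteration takes $O(t|A_t|)$ operations.

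Suppose that at step $t$ we stop when $a$ and $F(a)$ are within distance $\varepsilon_t$. The ratios $U_i(z_i)/U_i(x_i)$ are then within a factor $e^{\rho\varepsilon_t}$ of each other, and the Hölder step shows that the largest is at least $1$. Hence the bounds (10) increase by at most $\sum_t\varepsilon_t/(\mu\eta)$.

## 5. Applications: Regret that does not grow with the pool

For $\theta\in(0,1)$, put $\nu=\ln(1/\theta)$ and

$$C_\theta=\theta^{-1}\min\{e^{2\sqrt\nu},\ e(1+\nu)\}.$$

**Corollary 6** *With $\mu$ and $\rho$ depending only on $\theta$, Algorithm 1 satisfies (2).*

**Proof** For $\beta>0$, take $\rho=1/(1+\beta)$ and $\mu=\theta^{1+1/\beta}$. Then $\mu^{1-\rho}=\theta$. By (8), $K_{ij,T}\le\mu^{\operatorname{dist}(i,j)}$. So (10) gives (2) with the coefficient $1/(\mu\rho)=\theta^{-1}(1+\beta)e^{\nu/\beta}$. Choose the better of $\beta=\sqrt\nu$ and $\beta=\nu$. ■

For integers $k\ge2$ and $D\ge1$, say that a graph has *growth $(k,D)$* if every ball of radius $r\ge1$ has at most $kr^D$ vertices.

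For example, suppose that each forecast suits a regime described by a hidden point of $\mathbb R^D$, and that forecasts used together have points within sup-distance $1$. If each unit cube holds at most $k_0$ points, the growth is $(3^Dk_0,D)$. Regimes may recur in any order, so a forecast may stay in use forever.

**Corollary 7** *Let $\pi_j\equiv1$. Whenever the overlap graph has growth $(k,D)$, the algorithm of Corollary 6 satisfies*

$$R_{i,T}\le C_\theta\,\frac d\eta\,\ln\bigl(1+k\,D!\,\nu^{-D}\bigr)\quad\text{for all }i\text{ and }T.\tag{11}$$

**Proof** Let $B(r)$ be the ball of radius $r$ around $i$. Then $|B(r)|\le1+kr^D$ for all $r\ge0$, so

$$\sum_j\theta^{\operatorname{dist}(i,j)}=\int_0^\infty\nu e^{-\nu r}|B(r)|\,dr\le1+k\,D!\,\nu^{-D}.\qquad■$$

The algorithm needs neither $k$ nor $D$. If $k$ is known and $D$ is fixed, the choice $\nu=(\ln k)^{-2}$ gives

$$R_{i,T}\le\frac d\eta\bigl(\ln k+2D\ln\ln k+O_D(1)\bigr).\tag{12}$$

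One tuning can also combine locality with a worst-case bound close to (1). Take $\mu=\rho=\sqrt3/2$ and $\pi_j=j^{-3/2}$. On every run, (10) is at most

$$\frac{4d}{3\eta}\ln\bigl(\zeta(3/2)\,i^{3/2}\bigr)\le\frac d\eta(2\ln i+1.3).$$

Now suppose that forecasts expire after some unknown number $k\ge1$ of steps, so that $p_{i,t}=0$ for $t>i+k$. Then $\operatorname{dist}(i,j)\ge|i-j|/k$. Since $\pi_j/\pi_i\le(1+|i-j|)^{3/2}$, the last sum in (10) is $O(k^{5/2})$. The same algorithm thus has regret $O((d/\eta)\ln(k+1))$ for all $i$ and $T$.

In the next application all confidences may be positive, so the overlap graph may be complete. The confidences need not be monotone.

**Corollary 8** *Let $b>2$, $\mu=1$, $\rho=(b-2)/(2b)$ and $\pi_j\equiv1$. Suppose that $p_{i,t}\le(1+(t-i)/L)^{-b}$ for all $t\ge i$ and some unknown $L>0$. Then, for all $i$ and $T$,*

$$R_{i,T}\le\frac{2b}{b-2}\,\frac d\eta\,\ln\Bigl(1+\frac{8L}{b-2}\Bigr).$$

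**Proof** When $l$ and $l'$ are active together, the older one has age at least $|l-l'|$. Hence $\sqrt{p_{l,t}p_{l',t}}\le(1+|l-l'|/L)^{-b/2}$. Since $(1+x)(1+y)\ge1+x+y$ for $x,y\ge0$, (8) gives $K_{ij,T}\le(1+|i-j|/L)^{-b/2}$. Finally, $b(1-\rho)/2=(b+2)/4$, so

$$\sum_jK_{ij,T}^{1-\rho}\le1+2\int_0^\infty(1+x/L)^{-(b+2)/4}\,dx=1+\frac{8L}{b-2}.\qquad■$$

## 6. Lower bounds

In this section $\lambda$ is the logarithmic or the square loss, with $\eta$ as in Section 2.2. The learner is any deterministic strategy, and $u_t$ is the point mass at $t+d$.

We start with a two-expert bound of a classical type (compare Haussler et al. 1998). We include a proof because Protocol 1 has delay and does not allow a forecast to be changed once it is issued.

**Lemma 9** *For every $N$ and $\varepsilon>0$ there are forecasts $f_1,\dots,f_N$ with the following property. Take any time after $N$ at which no prediction with active experts is pending. Take distinct $i,j\le N$, confidences $p,p'\in(0,1]$ and $q\in(0,1)$. By activating only $i$ and $j$, with these confidences, the adversary can force in finitely many steps that*

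- *the regret to $i$ increases by at least $\frac{dp}{\eta}\bigl(\ln\frac1q-\varepsilon\bigr)$, or*
- *the regret to $j$ increases by at least $\frac{dp'}{\eta}\bigl(\ln\frac1{1-q}-\varepsilon\bigr)$.*

*At the end, all these predictions are settled.*

**Proof** First consider $n$ rounds without delay and two constant forecasts $b_1=\frac12+\beta$ and $b_2=\frac12-\beta$. Draw $\xi\in\{1,2\}$ with probabilities $q_1=q$ and $q_2=1-q$. Then draw independent outcomes $Y_1,\dots,Y_n$ from the Bernoulli distribution with mean $b_\xi$. Let $\mathrm{Reg}_\xi$ be the learner's regret to $b_\xi$.

For both losses, the expected loss in round $t$ is minimized by $\bar b_t=E[b_\xi\mid Y_1,\dots,Y_{t-1}]\in[b_2,b_1]$. Its expected excess loss is $E\,\mathrm{kl}(b_\xi,\bar b_t)$ for the logarithmic loss and $E(b_\xi-\bar b_t)^2$ for the square loss. Here $\mathrm{kl}$ is the binary relative entropy. Taylor's formula gives $2(x-y)^2\ge(1-4\beta^2)\,\mathrm{kl}(x,y)$ for $x,y\in[b_2,b_1]$. By the chain rule for mutual information, in both cases

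$$\eta\,E\,\mathrm{Reg}_\xi\ge(1-4\beta^2)\,I(\xi;Y_1,\dots,Y_n).$$

Let $h$ be the binary entropy. By the inequalities of Hoeffding and Fano, the information is at least $h(q)-h(e^{-2n\beta^2})$ once $e^{-2n\beta^2}\le\frac12$. We can therefore choose $\beta$ and $n$, depending only on $\varepsilon$, so that

$$\eta\,E\,\mathrm{Reg}_\xi\ge h(q)-\varepsilon=E\ln(1/q_\xi)-\varepsilon.$$

Hence some realization has $\eta\,\mathrm{Reg}_\xi\ge\ln(1/q_\xi)-\varepsilon$.

Return to Protocol 1. Divide the time after $N$ into slots of length $2dn$, and assign the ordered pairs of distinct experts in $\{1,\dots,N\}$ to the slots cyclically. On a slot assigned to $(i,j)$, let $f_i=b_1$ and $f_j=b_2$. All other forecast values are $\frac12$.

The adversary waits, with zero confidences, for a slot of the required pair. It then plays each of the $n$ rounds as a block of $2d$ steps. In the first half of a block, $i$ and $j$ are active and the outcomes are $0$. In the second half, nobody is active and all outcomes equal the outcome of that round.

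The learner makes its $d$ predictions for the second half before seeing any of these outcomes. By convexity, their total loss is at least $d$ times the loss of their average. These averages form a strategy in the game without delay, so the first part of the proof applies. ■

We call this procedure a *match*. Its *winner* is an expert for which the stated increase occurs. Part (a) below uses the binomial trees familiar from online colouring (Gyárfás and Lehel 1988). It parallels the threshold $2^{-\Delta}$ for the distributed local lemma on graphs of degree $\Delta$ (Brandt et al. 2020).

**Theorem 10**

*(a) For every learner, $n\ge1$, $p\in(0,1]$ and $\varepsilon>0$, there is a run in which some expert has regret at least $\frac d\eta\,pn(\ln2-\varepsilon)$. All nonzero confidences in this run equal $p$. Apart from isolated vertices, its overlap graph is a tree with $2^n$ vertices and degrees at most $n$, and*

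$$\sum_j\theta^{\operatorname{dist}(i,j)}\le(1+\theta)^n\quad\text{for all }i\text{ and all }\theta\in(0,1].\tag{13}$$

*(b) Let $G$ be a graph on the experts with a vertex of degree $\Delta\ge3$. Suppose that a learner, who may know $G$, keeps all regrets at most $\frac d\eta B$ whenever the overlap graph is contained in $G$. Then $B\ge\ln\Delta-\ln\ln\Delta$.*

**Proof** (a) Play a knockout tournament among the first $2^n$ experts, with $q=\frac12$ and both confidences equal to $p$ in every match. The champion wins $n$ matches, which gives the stated regret. Nobody plays more than $n$ matches.

The overlap graph consists of the trees of two tournaments with $n-1$ rounds, joined by one edge. By induction, the half containing $i$ contributes at most $(1+\theta)^{n-1}$ to the sum in (13). The other half contributes at most $\theta(1+\theta)^{n-1}$.

(b) Regrets start at zero, so $B\ge0$. Let the vertex of degree $\Delta$ play each of its neighbours once, with confidences $1$, and give the neighbour the probability $q=e^{-B-2\varepsilon}$. A winning neighbour would have regret at least $\frac d\eta(B+\varepsilon)$, so the central vertex wins every match. Since $\ln\frac1{1-q}\ge q$, we get $B\ge\Delta(q-\varepsilon)$. Letting $\varepsilon\to0$ gives $Be^B\ge\Delta$, which implies the claim. ■

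Part (a) shows that a bound of order $\ln\Delta$ cannot hold on all unknown graphs of degree $\Delta$. Part (b), together with (12), shows that knowing the graph saves only $O((d/\eta)\ln\ln\Delta)$ on any graph of maximum degree $\Delta$ and growth $(\Delta+1,D)$, for fixed $D$.

Let $\mathcal R(k,D)$ be the minimax value of $\sup_{i,T}R_{i,T}$ over runs whose overlap graphs have growth $(k,D)$.

**Corollary 11**

*(a) If a learner satisfies (2) for $\pi_j\equiv1$ with a coefficient $C$ in place of $C_\theta$, then $C\ge\ln2/\ln(1+\theta)$. The ratio of $C_\theta$ to this lower bound is at most $4(1+\ln(1/\theta))$ and tends to $1$ as $\theta\to1$.*

*(b) Consider bounds of the form $R_{i,T}\le C\frac d\eta\ln\sum_jK_{ij,T}^{\tau}$, with constants $C$ and $\mu$. Such a bound is attainable for every $\tau\in(0,1)$ and for no $\tau>1$.*

*(c) For $k\ge\max\{2,D\ln D\}$, with absolute constants,*

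$$\mathcal R(k,D)=\Theta\Bigl(\frac d\eta(\ln k+D\ln D)\Bigr).$$

*For fixed $D$ and $k\to\infty$, we have $\mathcal R(k,D)=\frac d\eta(\ln k+O(\ln\ln k))$.*

**Proof** (a) Theorem 10(a) with $p=1$ gives $\ln2\le C\ln(1+\theta)$. The comparison with $C_\theta$ follows from its definition, using $\ln(1+\theta)\le\theta$ and $e/\ln2<4$.

(b) For $\tau<1$, use Theorem 5 with $\rho=1-\tau$ and $\pi_j\equiv1$. In the run of Theorem 10(a), we have $K_{ij,T}\le(\mu p)^{\operatorname{dist}(i,j)}$. By (13), any bound of the stated form implies $p\ln2\le C\ln(1+(\mu p)^\tau)\le Cp^\tau$. For $\tau>1$ this fails as $p\to0$.

(c) The upper bounds are (11) with $\nu=1$, and (12). For the lower bounds, use Theorem 10(a) with $p=1$.

With $n=\lfloor\log_2k\rfloor$, the tree has at most $k$ vertices. Hence $\mathcal R(k,D)\ge\frac d\eta\lfloor\log_2k\rfloor\ln2$. This proves the second statement, and also the first when $D$ is bounded by an absolute constant.

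For sufficiently large $D$, also take $n=\lfloor\frac12D\ln D\rfloor$. A ball of integer radius $r$ in the tree has at most $\min\{(n+1)^r,2^n\}$ vertices. There are three cases.

- For $r=1$, this is at most $n+1\le k$.
- For $2\le r\le\sqrt D$, it is at most $(n+1)^{\sqrt D}\le2^D\le r^D$.
- For $r>\sqrt D$, it is at most $2^n\le D^{D/2}\le r^D$.

So the tree has growth $(k,D)$, and $\mathcal R(k,D)\ge\frac d\eta n\ln2$. The larger of the two lower bounds has the required order. ■

## 7. Conclusion

Replacing scalar weights by portfolios of currencies gives a local regret bound for mixing past predictions. The bound contains the theorem of Korotin et al. (2020) and holds under the same assumptions. It stays bounded as the pool grows if the overlap graph has polynomial growth, or if confidences decay like a power of age with exponent greater than two. Neither the graph nor the time scale of the decay has to be known.

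Two gaps remain. For small $\theta$, our upper and lower bounds on the best coefficient in (2) differ by a factor of order $\ln(1/\theta)$. We also do not know whether the endpoint $\tau=1$ in Corollary 11(b) is attainable.
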